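# Self-consistent normalization of properly Pareto optimal fronts: the threshold $e^{-2}$ and a branch and bound method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\epsilon$-properly Pareto optimal front of a multiobjective problem depends on the units of the objectives. The branch and bound algorithm of Wu and Yang therefore normalizes the objectives, and its adaptive version reads the nadir point from the front being computed. We ask whether this circular rule has a solution, that is, a normalization reproduced by the front that it defines. We prove that one exists for every problem if and only if there are two objectives and $\epsilon\le e^{-2}$. In that case it maximizes an explicit potential, and we give a branch and bound algorithm that converges to it. Above the threshold, the update can drive the front to an improper solution from every start. For $m$ objectives, consistency can always be achieved within a factor $m/\epsilon$. For each fixed $m\ge4$, the order $1/\epsilon$ is optimal up to a logarithm.

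## 1 Introduction

The objectives of a real-world multiobjective optimization problem (MOP) are usually measured in different units. Pareto optimality does not depend on these units, but bounds on trade-offs do. A method that offers the decision maker only solutions with bounded trade-offs must therefore first put the objectives on a common scale. The usual choice maps the ideal point to the origin and the nadir point to the all-ones vector.

Wu and Yang [1] proposed a branch and bound algorithm for Wierzbicki's $\epsilon$-properly Pareto optimal solutions (see [3]), and extended it to other cones in [2]. Since the nadir point is rarely known, they suggest updating it during the run [1, Section 3.2]. The ideal point is tracked by the lower bounds, and the boxes that attain it are protected from discarding. The nadir point is estimated by the componentwise maximum of the current upper bounds.

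These upper bounds, however, approximate the $\epsilon$-proper front rather than the whole Pareto front. Thus the normalization determines the front, and the front determines the normalization. If both are to converge, the limiting normalization must reproduce itself. We call such a normalization *self-consistent*, and ask when one exists.

Normalization has been studied extensively for evolutionary algorithms [4]. Tanabe [5] observed experimentally that ideal and nadir estimates deteriorate when only a preferred part of the front is sought. Mogami and Tanabe [6] examined how normalization moves that part. The closest existence results that we know come from economics, where self-consistent utility scales go back to Shapley [7]. If $\epsilon=1$ and the front is a single point, our condition says that this point is critical for the product of the distances to the ideal values. Bogomolnaia, Moulin, Sandomirskiy and Yanovskaya [8] identified such points with competitive divisions of bads and proved their existence in that setting. To our knowledge, the question has not been considered for $0<\epsilon<1$.

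In this paper we answer it for problems with conflicting objectives:

- For two objectives and $\epsilon\le e^{-2}\approx0.135$, a self-consistent normalization always exists, without any convexity. On a box, it can be computed by branch and bound.
- For every $\epsilon>e^{-2}$, including the value $0.75$ used in [1], some convex biobjective problem has none.
- For three or more objectives, existence fails for every $\epsilon$, although it holds for strictly convex problems.
- Consistency within a factor $m/\epsilon$ is always possible. For fixed $m\ge4$, a factor of order $1/(\epsilon\log(1/\epsilon))$ can be unavoidable.

Section 2 fixes the notation. Section 3 treats two objectives and presents the algorithm. Section 4 treats more objectives, and Section 5 gives two examples.

## 2 Basics of normalized $\epsilon$-dominance

Consider
$$\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^T,\tag{2.1}$$
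where $m\ge2$, the set $\Omega\subset\mathbb R^n$ is nonempty and compact, and the $f_i$ are Lipschitz continuous. The ideal point $z^*$ has components $z_i^*=\min_\Omega f_i$. Put $Y=F(\Omega)-z^*$, and let $C$ be an upper bound for all components of points of $Y$.

Throughout, we assume that the objectives are *conflicting*: no feasible point minimizes two of them. Equivalently, each $y\in Y$ has at most one zero component. Every compact $Y\subset\mathbb R^m_+$ that has this property and meets all coordinate hyperplanes arises from a problem (2.1), with $\Omega=Y$ and $F$ the identity.

The relations $\leqq$ and $<$ and the division of vectors are componentwise, and $\mathbf 1$ is the all-ones vector. We write $d$ for the distance from a point to a set and $d_H$ for the Hausdorff distance. Fix $0<\epsilon<1$, and let $\mathcal T$ be the invertible linear map
$$(\mathcal Ty)_i=y_i+\epsilon\sum_{j\ne i}y_j .$$

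A *normalization* is a vector $s>0$, which plays the role of $z^{nad}-z^*$. Under $s$, a point $y'$ *dominates* $y$ if $y'\neq y$ and $\mathcal T(y'/s)\leqq\mathcal T(y/s)$. The set $E(s)$ of nondominated points of $Y$ is the $\epsilon$-proper front of the normalized problem [1, Theorem 1].

We use two standard facts. By compactness, each point of $Y\setminus E(s)$ is dominated by a point of $E(s)$. Also, each minimizer of a strictly positive combination of the components of $\mathcal T(y/s)$ belongs to $E(s)$.

**Definition 1.** Let $N_i(s)=\sup\{y_i:y\in E(s)\}$. The normalization $s$ is *self-consistent* if $N(s)=s$. Its *distortion* is
$$\kappa(s)=\frac{\max_i N_i(s)/s_i}{\min_i N_i(s)/s_i}\in[1,\infty].$$

We have $N(s)\ne0$ and $N(\lambda s)=N(s)$ for $\lambda>0$. Hence $\kappa(s)=1$ if and only if a multiple of $s$ is self-consistent.

Self-consistency is necessary for the adaptive rule to converge. Suppose that the nadir estimates are the componentwise maxima of upper bound sets $\mathcal U_k$ and tend to $z^*+s$ with $s>0$. If also $d_H(\mathcal U_k,z^*+E(s))\to0$, then $N(s)=s$. We call $s\mapsto N(s)$ the *exact update*. Our statements about iteration concern this map, not a finite run of the implementation in [1].

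## 3 Proposed normalization for two objectives

In this section $m=2$. Up to a positive factor, each normalization equals $s(t)=(e^{-t},e^t)^T$ for some $t\in\mathbb R$. Put
$$\beta=\tfrac12\ln(1/\epsilon),\qquad \nu(t)=N(s(t)),\qquad \Phi(t)=\tfrac12\ln\frac{\nu_2(t)}{\nu_1(t)}\in[-\infty,\infty].$$
The exact update becomes $t\mapsto\Phi(t)$, and its fixed points correspond to the self-consistent normalizations. The condition $\epsilon\le e^{-2}$ becomes $\beta\ge1$.

### 3.1 The potential function

Define
$$\ell_\tau(y)=e^\tau y_1+e^{-\tau}y_2,\qquad \varphi(\tau)=\min_{Y}\ell_\tau,\qquad M(\tau)=\operatorname*{argmin}_{Y}\ell_\tau .$$
The first lemma locates the ends of the front. It holds for every nonempty compact $Y\subset\mathbb R^2$.

**Lemma 1.** *The set $E(s(t))$ meets $M(\tau)$ whenever $|\tau-t|\le\beta$, and*
$$\nu_1(t)=\min_{y\in M(t-\beta)}y_1,\qquad \nu_2(t)=\min_{y\in M(t+\beta)}y_2 .$$
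*The function $\nu_1$ is nonincreasing and $\nu_2$ is nondecreasing.*

*Proof.* We have $\mathcal T(y/s(t))=e^{-\beta}(\ell_{t+\beta}(y),\ell_{t-\beta}(y))^T$. If $|\tau-t|<\beta$, then $\ell_\tau$ is a strictly positive combination of $\ell_{t+\beta}$ and $\ell_{t-\beta}$, so $M(\tau)\subseteq E(s(t))$. Next,
$$e^\beta\ell_{t+\beta}(y)-e^{-\beta}\ell_{t-\beta}(y)=2e^t\sinh(2\beta)\,y_1.\tag{3.1}$$
Let $\bar y$ have the least first component in $M(t-\beta)$. By (3.1), it minimizes $\ell_{t+\beta}$ on $M(t-\beta)$, so $\bar y\in E(s(t))$. Any $y\in E(s(t))$ satisfies $\ell_{t-\beta}(y)\ge\ell_{t-\beta}(\bar y)$, and therefore $\ell_{t+\beta}(y)\le\ell_{t+\beta}(\bar y)$. Now (3.1) gives $y_1\le\bar y_1$. The other end is symmetric.

Finally, let $\tau<\tau'$, $y\in M(\tau)$ and $y'\in M(\tau')$. Then
$$e^{2\tau}(y_1-y_1')\le y_2'-y_2\le e^{2\tau'}(y_1-y_1'),$$
so $y_1'\le y_1$ and $y_2'\ge y_2$. ∎

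We now introduce the *potential*
$$V(t)=\int_{t-\beta}^{t+\beta}\varphi(\tau)\,d\tau-\varphi(t-\beta)-\varphi(t+\beta),\tag{3.2}$$
and the function
$$D(t)=2e^{-\beta}\big(e^{-t}\nu_2(t)-e^t\nu_1(t)\big),$$
which has the sign of $\Phi(t)-t$.

**Lemma 2.** *The potential is locally Lipschitz and has the following properties.*

1. *Its one-sided derivatives satisfy $V'_-\le D\le V'_+$. If $V'_-(t)=V'_+(t)$, then $M(t-\beta)$ and $M(t+\beta)$ are singletons.*
2. *$V(t)\to0$ as $|t|\to\infty$, and $V(t)\le2\beta Ce^{\beta-|t|}$. Moreover, $V(t)<0$ for all large $t$.*
3. *$\int_{\mathbb R}V=2(\beta-1)\int_{\mathbb R}\varphi$, where $0<\int_{\mathbb R}\varphi<\infty$.*

*Proof.* The function $\varphi$ is the minimum of a compact family of smooth functions, so it is locally Lipschitz. By Danskin's theorem [9], $\varphi'_+(\tau)$ and $\varphi'_-(\tau)$ are respectively the minimum and the maximum of $e^\tau y_1-e^{-\tau}y_2$ on $M(\tau)$. On $M(\tau)$, this expression equals both $2e^\tau y_1-\varphi(\tau)$ and $\varphi(\tau)-2e^{-\tau}y_2$. Differentiating (3.2) therefore gives
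$$V'_+(t)=2e^{-\beta}\Big(e^{-t}\max_{M(t+\beta)}y_2-e^t\min_{M(t-\beta)}y_1\Big),$$
$$V'_-(t)=2e^{-\beta}\Big(e^{-t}\min_{M(t+\beta)}y_2-e^t\max_{M(t-\beta)}y_1\Big).$$
A point of $M(\tau)$ is determined by either of its components, so part 1 follows from Lemma 1.

The set $Y$ meets both axes and does not contain $0$. Hence $0<\varphi(\tau)\le Ce^{-|\tau|}$. This gives the first two claims of part 2 and, by Fubini's theorem, part 3. As $\tau\to\infty$, the nondecreasing function $e^\tau\varphi(\tau)=\min_Y(e^{2\tau}y_1+y_2)$ tends to some $c\in(0,C]$. Thus
$$e^tV(t)\to c\,(2\sinh\beta-2\cosh\beta)<0.\qquad∎$$

The map $\Phi$ can jump across the diagonal, so the intermediate value theorem does not produce a fixed point. Lemma 2 shows that no jump occurs at a maximum of $V$.

**Theorem 1.** *Let $m=2$ and $0<\epsilon\le e^{-2}$. Then $V$ has a positive maximum, attained on a compact set $J^*$. For each $t\in J^*$, the sets $M(t\pm\beta)$ are singletons and $\nu(t)$ is self-consistent.*

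*Moreover, for each $v>0$, the update $\Phi$ maps every connected component of $\{V\ge v\}$ into itself. In particular, $J^*$ has arbitrarily small invariant neighborhoods.*

*Proof.* Since $\beta\ge1$, we have $\int V\ge0$. As $V$ is negative for large $t$, it is positive somewhere. It vanishes at infinity, so $J^*$ is nonempty and compact. At $t\in J^*$ we have $V'_+(t)\le0\le V'_-(t)$. By Lemma 2, both derivatives and $D(t)$ vanish, and $M(t\pm\beta)$ are singletons. Hence $\Phi(t)=t$.

Now let $V(t)\ge v>0$ and $\Phi(t)>t$. By Lemma 1, $\Phi$ is nondecreasing, so $\Phi(\tau)>\tau$ for $\tau\in[t,\Phi(t))$. Since $V'=D$ almost everywhere, $V$ increases on this interval. Therefore $\Phi(t)$ is finite and $[t,\Phi(t)]\subseteq\{V\ge v\}$. The case $\Phi(t)<t$ is symmetric. ∎

A change of units translates $V$ and multiplies it by a positive constant. The solutions selected by $J^*$ are therefore independent of the original units. The next theorem shows that the threshold is exact.

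**Theorem 2.** *Let $e^{-2}<\epsilon<1$. There is a convex biobjective problem with no self-consistent normalization. From every start, the fronts generated by its exact update shrink to a point that lies in $E(s)$ for no $s$.*

*Proof.* Here $\beta<1$. Choose an integer $p>1/(1-\beta)$, put $\lambda=1/(p-1)$, and consider
$$F(x)=(x^p,(1-x)^p)^T,\qquad 0\le x\le1 .$$
The unique minimizer of $\ell_\tau\circ F$ is $\xi(\tau)=1/(1+e^{2\lambda\tau})$. By Lemma 1, the update is
$$\Phi_0(t)=\frac p2\ln\frac{1-\xi(t+\beta)}{\xi(t-\beta)},\qquad \Phi_0(0)=0 .$$
Since $\xi'=-2\lambda\xi(1-\xi)\in[-\lambda/2,0)$,
$$\Phi_0'(t)=p\lambda\big(1+\xi(t+\beta)-\xi(t-\beta)\big)\ge(1+\lambda)(1-\lambda\beta)=:1+\gamma .$$
The choice of $p$ gives $\gamma>0$. Thus $0$ is the only fixed point, and it is repelling.

To remove it, impose the constraint $\ell_\beta(F(x))\ge\ell_\beta(F(\xi(\beta)))+\eta$ with $\eta>0$ small. This deletes an interval $(x^-,x^+)$ containing $\xi(\beta)$. We choose $\eta$ so that
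$$0<x^-<x^+<\tfrac12,\qquad p\ln(x^+/x^-)\le\gamma\beta .$$
The minimizer of $\ell_\tau\circ F$ changes only if $\xi(\tau)\in(x^-,x^+)$. By strict convexity, it then becomes $x^+$ for $\tau<\beta$ and $x^-$ for $\tau>\beta$. Both points are minimizers for $\tau=\beta$.

By Lemma 1, the constraint does not increase $\nu_2(t)$ for $t<0$, strictly decreases it for $t=0$, and does not decrease it for $t>0$. It changes $\nu_1(t)$ only if $\xi(t-\beta)<1/2$, that is, only if $t>\beta$. In that case $\frac12\ln\nu_1(t)$ changes by at most $\gamma\beta/2$. Hence the new update satisfies
$$\Phi(t)\le(1+\gamma)t\quad(t<0),\qquad \Phi(0)<0,\qquad \Phi(t)\ge(1+\gamma/2)t\quad(t>0).$$
It is finite everywhere and has no fixed point, and each orbit tends to $+\infty$ or to $-\infty$.

Replacing $Y$ by its convex hull leaves $\nu$ unchanged, by Lemma 1, and gives a convex problem. Along an orbit, $\nu_1$ or $\nu_2$ tends to zero, so the fronts shrink to $(0,1)^T$ or $(1,0)^T$. Under any $s$, the first point is dominated by $F(x)$ for small $x>0$, because the loss $x^p$ is negligible compared with the gain $1-(1-x)^p$. The second point is symmetric. ∎

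**Remark 1.** The threshold comes from keeping the true ideal point. If *both* ends of the scale are read from $E(s)$, then a consistent choice exists for two objectives and every $\epsilon\in(0,1)$. To see this, consider
$$W(t)=\int_{t-\beta}^{t+\beta}\varphi(\tau)\,d\tau-\tanh\beta\,\big(\varphi(t-\beta)+\varphi(t+\beta)\big).$$
Its integral is $2(\beta-\tanh\beta)\int\varphi>0$, so it has a positive maximum at some $t$. Since $\varphi'_+\le\varphi'_-$, the function $\varphi$ must be differentiable at $t\pm\beta$. Thus $M(t\pm\beta)=\{y^\pm\}$, where $y^\pm$ are the ends of $E(s(t))$, and
$$0=W'(t)\cosh\beta=\ell_t(y^+-y^-).$$
The two normalized ranges of the front are therefore equal. They are nonzero, since $y^+=y^-$ would give $\varphi(\tau)=\ell_\tau(y^+)$ on $[t-\beta,t+\beta]$ and hence $W(t)=0$.

### 3.2 The complete algorithm

Let $\epsilon\le e^{-2}$, let $\Omega$ be a box, and let $L$ be a Lipschitz constant of both objectives. We may take $C=L\operatorname{diam}\Omega$.

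A box that is dominated under the current normalization may be needed under the final one. We therefore maintain a set $J_k$ of candidate normalizations, and discard a box only if it is dominated under all of them. The breadth first branching and the Lipschitz bounds follow [1].

**Algorithm 1.** Set $\mathcal B_0=\{\Omega\}$ and $J_0=\mathbb R$. For $k=1,2,\dots$, perform the following steps.

1. *Branching.* Bisect each box of $\mathcal B_{k-1}$ across a longest side to obtain $\mathcal B_k$. Put $\delta_k=\frac L2\max_{B\in\mathcal B_k}\operatorname{diam}B$.
2. *Bounding.* Let $u(B)$ be the image of the midpoint of $B$, and put $l(B)=u(B)-\delta_k\mathbf 1$. Let $\mathcal U_k=\{u(B):B\in\mathcal B_k\}$, with componentwise minimum $z^k$.
3. *Normalizing.* Let $\varphi_k,V_k,\nu^k$ be the functions $\varphi,V,\nu$ of the finite set $\mathcal U_k-z^k$, and put $r_k(t)=4e^\beta\delta_k\cosh t$. Let $t_k$ maximize $V_k-r_k$ on $J_{k-1}$, with value $v_k$. Set $s^k=\nu^k(t_k)$ and
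$$J_k=\big\{t\in J_{k-1}:\ \min\{V_k(t)+r_k(t),\ 2\beta Ce^{\beta-|t|}\}\ge v_k\big\}.$$
4. *Discarding.* Remove $B$ from $\mathcal B_k$ if $z^k<l(B)$ and, for every $t\in J_k$, some $u\in\mathcal U_k$ satisfies $\mathcal T(u/s(t))<\mathcal T(l(B)/s(t))$.

Each iteration is a finite computation. The function $V_k$ has finitely many pieces of the form $a_0+a_1e^t+a_2e^{-t}$, so $J_k$ is a finite union of closed intervals. The maximizer $t_k$ exists because $V_k$ is bounded and $r_k(t)\to\infty$ as $|t|\to\infty$. After multiplication by $e^t$, the inequalities in step 4 are linear in $e^{2t}$.

### 3.3 Convergence results

Let $X(t)=\{x\in\Omega:F(x)-z^*\in E(s(t))\}$ be the $\epsilon$-properly Pareto optimal set under $s(t)$.

**Theorem 3.** *Algorithm 1 has the following properties.*

1. *For every $k$, we have $J^*\subseteq J_k$. The retained boxes cover all minimizers of $f_1$ and of $f_2$, and all sets $X(t)$ with $t\in J_k$.*
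2. *$d_H(J_k,J^*)\to0$ and $d(s^k,\nu(J^*))\to0$. Thus every cluster point of $(s^k)$ is self-consistent.*
3. *Suppose that $x$ lies in a retained box for every $k$ and minimizes neither objective. Then, for some $t\in J^*$, no $x'\in\Omega$ satisfies $\mathcal T(F(x')/s(t))<\mathcal T(F(x)/s(t))$.*

*Proof.* 1. The claim holds for $k=0$. Assume it for $k-1$. Then $z^*\leqq z^k\leqq z^*+\delta_k\mathbf 1$. Let $t\in J_{k-1}$ and $|\tau-t|\le\beta$. By Lemma 1, some box of $\mathcal B_{k-1}$ contains a minimizer of $\ell_\tau\circ F$. Hence both $\min_{u\in\mathcal U_k}\ell_\tau(u-z^*)-\varphi(\tau)$ and $\ell_\tau(z^k-z^*)$ lie in $[0,2\delta_k\cosh\tau]$. Subtracting and using (3.2), we obtain
$$|\varphi_k(\tau)-\varphi(\tau)|\le2\delta_k\cosh\tau,\qquad |V_k(t)-V(t)|\le r_k(t).\tag{3.3}$$
So $v_k\le\max V$. Both expressions in the minimum defining $J_k$ are upper bounds for $V$ on $J_{k-1}$, and therefore $J^*\subseteq J_k$. Since $l(B)\leqq F(x)$ on $B$, a discarded box contains no minimizer of an objective and no point of $X(t)$ with $t\in J_k$.

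2\. For any fixed $t^*\in J^*$, (3.3) gives
$$V(t_k)\ge v_k\ge\max V-2r_k(t^*).$$
As $\delta_k\to0$, we get $v_k\to\max V>0$ and $d(t_k,J^*)\to0$. The exponential bound in step 3 then confines $J_k$ to a fixed compact interval for large $k$. On this interval $r_k\to0$ uniformly, and $V\ge v_k-2r_k$ on $J_k$. Hence $d_H(J_k,J^*)\to0$.

Consider a subsequence along which $t_k\to t\in J^*$. By Lemma 1, $s^k_1$ is the first component of a minimizer of $\ell_{t_k-\beta}$ on $\mathcal U_k-z^k$. By (3.3), all cluster points of these minimizers lie in $M(t-\beta)$, which is a singleton by Theorem 1. Thus $s^k_1\to\nu_1(t)$, and likewise $s_2^k\to\nu_2(t)$.

3\. Let $B_k\ni x$ be retained boxes. Then $l(B_k)\to F(x)>z^*$. For large $k$, the second condition in step 4 must therefore fail at some $t'_k\in J_k$. Pass to a subsequence with $t_k'\to t\in J^*$.

If a point $x'$ as in the statement existed, we could choose it in $X(t)$. By part 1, there would be $u^k\in\mathcal U_k$ with $u^k\to F(x')$. Then $\mathcal T(u^k/s(t_k'))<\mathcal T(l(B_k)/s(t_k'))$ for large $k$, contrary to the choice of $t_k'$. ∎

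## 4 Results for three or more objectives

### 4.1 Existence up to a factor

Let $\Delta=\{w>0:\sum_iw_i=1\}$, and let $\mu(w)$ be the second largest component of $w$, counted with multiplicity. For $w>0$, put
$$h(w)=\min_{y\in Y}w^Ty,\qquad R_i(w)=w_iN_i(\mathbf 1/w).$$

**Lemma 3.** *There is $c>0$ such that $c\mu\le h\le mC\mu$. Also, $R_i\le h/\epsilon$. If $w_i/\mu(w)$ tends to $0$ or to $\infty$ along a sequence in $\Delta$, then $R_i(w)/\mu(w)\to0$.*

*Proof.* Take $c=\min\{y_i+y_j:y\in Y,\ i\ne j\}$, which is positive because the objectives are conflicting. For the upper bound on $h$, use a point of $Y$ that vanishes where $w$ is largest.

Put $s=\mathbf 1/w$, and let $\bar y$ attain $h(w)$. All components of $\mathcal T(\bar y/s)$ are at most $h(w)$, while those of $\mathcal T(y/s)$ are at least $\epsilon w_iy_i$. So $\bar y$ dominates each $y$ with $w_iy_i>h(w)/\epsilon$. This proves $R_i\le h/\epsilon$.

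If $w_i/\mu\to0$, the last claim follows from $R_i\le Cw_i$. Let $w^k_i/\mu(w^k)\to\infty$, so that eventually $w^k_j\le\mu(w^k)$ for $j\ne i$. If the claim fails, then along a subsequence there are $y^k\in E(\mathbf 1/w^k)$ and $\eta>0$ with $w^k_iy^k_i\ge\eta\mu(w^k)$ and $y^k\to\hat y\in Y$. The bounds already proved give $\hat y_i=0$.

Consider the vector with components $w^k_j(y_j^k-\hat y_j)/\mu(w^k)$. Its $i$th component is at least $\eta$, and the others tend to zero. Its image under $\mathcal T$ is eventually positive, so $\hat y$ dominates $y^k$. This is a contradiction. ∎

The next lemma uses the Brouwer degree [10] in the manner familiar from equilibrium theory. The degree is constant along a homotopy whose zeros stay in a compact subset of the domain. For a map with only nondegenerate zeros, it is the sum of the signs of the Jacobian determinants. A map of nonzero degree has a zero.

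**Lemma 4.** *Let $\rho:\Delta\to\mathbb R^m_+$ be continuous, with $\rho_i\le R_i$ for all $i$ and $\sum_i\rho_i\ge h$. Then $\rho_1(w)=\dots=\rho_m(w)$ for some $w\in\Delta$.*

*Proof.* Let $\psi(a)=\min\{a,6(1-a)^2\}$ on $[0,1]$. It equals $a$ exactly when $a\le2/3$. For $\theta\in[0,1]$, put
$$P_i^\theta(w)=(1-\theta)\rho_i(w)+\theta\psi(w_i),\qquad G^\theta=(P^\theta_j-P^\theta_1)_{j=2}^m .$$
Since $\mu\le1/2$, we have $\sum_iP_i^\theta\ge\min\{c,1\}\mu$. At a zero of $G^\theta$, therefore,
$$P_i^\theta(w)\ge\min\{c,1\}\,\mu(w)/m\qquad\text{for all }i.\tag{4.1}$$

Suppose that zeros of the homotopy approach the boundary of $\Delta$. Along a subsequence, some ratio $w_i/\mu$ tends to $0$ or to $\infty$, and Lemma 3 gives $\rho_i=o(\mu)$. In the first case, $\psi(w_i)\le w_i=o(\mu)$. In the second case, $\mu\to0$ and $\psi(w_i)\le6(m-1)^2\mu^2=o(\mu)$. Both cases contradict (4.1). Hence $G^0$ and $G^1$ have the same degree.

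We compute the degree of $G^1$ in the coordinates $w_2,\dots,w_m$, with $S=\sum_{j\ge2}w_j$. The only zero with all $w_i\le2/3$ is $\mathbf 1/m$. The Jacobian there is $I+\mathbf 1\mathbf 1^T$, with determinant $m$.

Where $w_1>2/3$, we have $G^1_j=w_j-6S^2$. This region contains exactly one zero, at which $S=1/(6(m-1))$. The Jacobian there is $I-12S\,\mathbf 1\mathbf 1^T$, with determinant $-1$.

The remaining $m-1$ zeros arise by permuting the indices. They have the same negative sign, because a permutation affects the orientations of $\Delta$ and of the target $\mathbb R^m/\mathbb R\mathbf 1$ in the same way. The degree is thus $1-m\ne0$, and $G^0$ has a zero. ∎

**Theorem 4.** *Let $m\ge2$ and $0<\epsilon<1$. Every problem has a normalization with $\kappa(s)\le m/\epsilon$. If $N$ is continuous, then the problem has a self-consistent normalization. This is the case when $\Omega$ is convex and all objectives are strictly convex.*

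*Proof.* The vector $\mathbf 1$ is a strictly positive combination of the rows of $\mathcal T$, and so is every nearby vector. Let $w^{(i)}$ be $w$ with its $i$th component multiplied by a fixed $\lambda<1$ close to $1$. Then all minimizers of $(w^{(i)})^Ty$ and of $w^Ty$ on $Y$ lie in $E(\mathbf 1/w)$. Define the continuous functions
$$\rho_i(w)=\frac{h(w)-h(w^{(i)})}{1-\lambda}.$$
If $\bar y$ attains $h(w)$ and $y^i$ attains $h(w^{(i)})$, then
$$w_i\bar y_i\le\rho_i(w)\le w_iy^i_i\le R_i(w).$$
So Lemma 4 applies. At the resulting point $w$, we have $h(w)/m\le R_i(w)\le h(w)/\epsilon$ for all $i$. Hence $\kappa(\mathbf 1/w)\le m/\epsilon$.

If $N$ is continuous, we apply Lemma 4 to $\rho=R$ instead, and obtain $\kappa(\mathbf 1/w)=1$.

In the strictly convex case, the weighted sum theorem [3] shows that $E(s)$ consists of the points $F(x(a,s))-z^*$. Here $a$ ranges over the closed unit simplex, and $x(a,s)$ is the unique minimizer of $a^T\mathcal T(F(x)/s)$. Uniqueness and compactness make $x(a,s)$ continuous, so $N$ is continuous. ∎

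### 4.2 Lower bounds for the distortion

Both constructions below are negative feedback loops, as in a ring oscillator. The scale of each objective controls how far the front extends in another.

**Theorem 5.** *Let $m\ge3$ and $0<\epsilon<1$. There is a problem for which every normalization satisfies*
$$\kappa(s)\ge K:=\Big(\frac{1+(m-2)\epsilon}{(m-1)\epsilon}\Big)^{1/17}>1 .$$

*Proof.* Put $\alpha=K^{-6}$, and note that $\epsilon<K^{-17}<\alpha$. Define three sets by their first three components, all further components being $\alpha$:
$$\begin{aligned}
\Gamma_1&=\{(x,\ \alpha+\epsilon(K-x),\ 0):\ x\in\{K^{-1},K\}\},\\
\Gamma_2&=\{(0,\ x,\ \alpha+\epsilon\ln(K^2/x)):\ K^{-2}\le x\le K^2\},\\
\Gamma_3&=\{(\alpha+\epsilon\ln(K/x),\ 0,\ x):\ K^{-1}\le x\le K\}.
\end{aligned}$$
For $j\ge4$, let $\Gamma_j$ consist of the point whose $j$th component is $0$ and whose other components are $\alpha$. Put $Y=\bigcup_j\Gamma_j$.

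Both $K-K^{-1}$ and $4\ln K$ are at most $K^4-1$. So each component other than $x$ is at most $\alpha K^4=K^{-2}$, and all nonzero components lie in $[K^{-6},K^2]$.

Suppose that $\kappa(s)<K$. Write $N_j=N_j(s)$, and rescale $s$ so that
$$s_j\le N_j<Ks_j\qquad\text{for all }j.\tag{4.2}$$
Then $K^{-7}<s_j\le K^2$, and each nonzero ratio $y_j/s_j$ lies in $[K^{-8},K^9)$. Let $y$ and $y'$ belong to different sets $\Gamma_i$, and let $y_j=0$. Then
$$(\mathcal T(y/s))_j<(m-1)\epsilon K^9=(1+(m-2)\epsilon)K^{-8}\le(\mathcal T(y'/s))_j .$$
Hence dominance occurs only within the individual sets.

On $\Gamma_i$ with $i\le3$, only the components $i$ and $i+1$ vary, where indices are taken modulo 3. Up to additive constants, the other components of $\mathcal T(y/s)$ are positive multiples of the sum of its components $i$ and $i+1$. Dominance on $\Gamma_i$ is therefore biobjective dominance. By Lemma 1, the largest nondominated value of $x$ is the least minimizer of $\epsilon x/s_i+y_{i+1}/s_{i+1}$. The other sets contribute at most $K^{-2}$ to $N_i$. Consequently:

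- $N_1=K$ if $s_1>s_2$, and $N_1=K^{-1}$ otherwise;
- $N_2$ is the point of $[K^{-2},K^2]$ nearest to $s_2/s_3$;
- $N_3$ is the point of $[K^{-1},K]$ nearest to $s_3/s_1$.

By (4.2), $s_i/s_j$ lies strictly between $K^{-1}N_i/N_j$ and $KN_i/N_j$.

If $N_1=K$, then $s_3/s_1<N_3$, so $N_3=K^{-1}$. Then $s_2/s_3>N_2$, so $N_2=K^2$. This gives $s_1/s_2<1$, a contradiction.

If $N_1=K^{-1}$, the reversed inequalities give $N_3=K$, then $N_2=K^{-2}$, and finally $s_1/s_2>1$. This is again a contradiction. ∎

Theorems 1, 2 and 5 together answer our question.

**Corollary 1.** *Let $m\ge2$ and $0<\epsilon<1$. Every problem with $m$ conflicting objectives has a self-consistent normalization if and only if $m=2$ and $\epsilon\le e^{-2}$.*

With a fourth objective, the dependence on $\epsilon$ in Theorem 4 becomes optimal up to a logarithm.

**Theorem 6.** *Let $m\ge4$, $0<\epsilon<1$ and $Q=\lceil2\log_2(1/\epsilon)\rceil$. There is a problem with finite $Y$ for which every normalization satisfies*
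$$\kappa(s)\ge K:=\frac1{4m\epsilon Q}.$$

*Proof.* Put $H=2^Q\ge\epsilon^{-2}$. Let $c_q=1-q/(2Q)$ for $0\le q<Q$, and let $c_Q=0$. The indices $1,\dots,4$ are taken modulo 4. For $1\le i\le4$ and $1\le q\le Q$, define $y^{i,q}$ by
$$y^{i,q}_i=2^q,\qquad y^{i,q}_{i+1}=c_q,\qquad y^{i,q}_{i-1}=H\ \text{ if } i\in\{2,3\},$$
with all remaining components equal to $1$. The points $y^{i,1},\dots,y^{i,Q}$ form *family $i$*.

Let $Y$ consist of the four families, the point $\mathbf 1$, and the points obtained from $\mathbf 1$ by setting one component $j\ge5$ to zero. The objectives are conflicting, and each nonzero component is at least $1/2$.

Suppose that $\kappa(s)<K$, and rescale $s$ so that (4.2) holds. Then every $N_j$ is at least $1/2$. Call the index $j$ *low* if $N_j\le1$, and *high* if $N_j=H$. We first prove two rules.

**(A)** *Suppose that $i+1$ is low. If $i\in\{2,3\}$, suppose also that $i-1$ is high. Then $i$ is high.*

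Otherwise, let $q\ge1$ be least with $2^q>N_i$. Then $q\le Q$. The point $y=y^{i,q}$ satisfies $y_i\le4N_i$ and $y_j\le2N_j$ for $j\neq i$. By (4.2),
$$\sum_{j\ne i+1}y_j/s_j<2mK .$$
As $y_i>N_i$, the point $y$ is dominated by some $y'\in E(s)$. Component $i+1$ of the dominance inequality, together with $s_{i+1}\le1$, gives
$$y'_{i+1}<c_q+2m\epsilon K=c_q+\frac1{2Q}\le c_{q-1}.$$
The only such points of $Y$ are $y^{i,q'}$ with $q'\ge q$. Hence $N_i\ge2^q$, a contradiction.

**(B)** *If $i+1$ is high, then no point $y\in E(s)$ of family $i$ has a component with $y_j=N_j>1$.*

Such a component satisfies $y_j\ge2$, so $(y_j-1)/s_j\ge1/2$. The only negative component of $(y-\mathbf 1)/s$ has index $i+1$, and it is at least $-1/s_{i+1}>-K/H\ge-\epsilon/2$. Thus $\mathcal T((y-\mathbf 1)/s)>0$, and $\mathbf 1$ dominates $y$. This proves (B).

Call a family *present* if it meets $E(s)$. If family $i\in\{2,3\}$ is present, then $i-1$ is high. Component 1 exceeds $1$ only in families 1 and 2, and component 2 only in families 2 and 3. Components 3 and 4 exceed $1$ only in their own families. There are three cases.

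*Index 2 is not high.* Family 3 is absent, so 3 is low. By (A) with $i=2$, index 1 is not high. Hence family 2 is also absent, and 2 is low. Now (A) with $i=1$ makes 1 high, a contradiction.

*Index 2 is high and family 2 is present.* Then 1 is high. By (B) with $i=4$, index 4 is low. By (A) with $i=3$, index 3 is high. This contradicts (B) with $i=2$ and $j=1$.

*Index 2 is high and family 2 is absent.* Then family 3 is present. By (B) with $i=1$, index 1 is low. By (A) with $i=4$, index 4 is high. This contradicts (B) with $i=3$ and $j=2$. ∎

## 5 Examples

**Example 1.** Let $F(x)=(x^2,(1-x)^2)^T$ on $[0,1]$, and let $\epsilon=0.75$. Up to units, its Pareto front is that of the test problem TP1 in [2]. With $r=s_2/s_1$, the $\epsilon$-properly Pareto optimal set and the exact update are
$$\Big[\frac3{3+4r},\ \frac4{4+3r}\Big]\qquad\text{and}\qquad r\mapsto\Big(\frac{r(4+3r)}{3+4r}\Big)^2 .$$
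The symmetric choice $r=1$ is a fixed point, and it selects the central interval $[3/7,4/7]$. An initial error of ten percent gives, after rounding,
$$1.1,\quad1.18,\quad1.32,\quad1.62,\quad2.29,\quad4.18,\quad12.3,\quad92.7,\quad4.9\cdot10^3 .$$
After eight exact updates, all selected solutions lie within $10^{-3}$ of the improper solution $x=0$.

**Example 2.** Let $\epsilon\le e^{-2}$ and $Y_\eta=\{(0,100),(\eta,1),(1,0)\}$ with $0\le\eta<1$. The ordinary nadir point is $(1,1)$ for $\eta=0$, and it jumps to $(1,100)$ for $\eta>0$.

In contrast, the function $\varphi$ of $Y_\eta$ differs from $e^{-|\tau|}$ by at most $10\sqrt\eta$, so the potentials converge uniformly as $\eta\to0$. Their limit equals $2-4e^{-\beta}\cosh t$ on $[-\beta,\beta]$ and is negative elsewhere. For small $\eta$, the set $J^*$ is therefore close to $0$, and Lemma 1 gives $\nu(J^*)=\{(1,1)\}$. The selected normalization ignores the outlier $(0,100)$.

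## 6 Conclusion

Estimating the nadir point from an $\epsilon$-proper front turns normalization into a fixed point problem. We have shown that this problem is always solvable exactly when there are two objectives and $\epsilon\le e^{-2}$. In that range, a potential selects a stable set of solutions, and branch and bound approaches it without discarding any of the corresponding $\epsilon$-properly Pareto optimal points. For two objectives and larger $\epsilon$, existence is restored by reading the ideal point from the front as well. For each fixed $m\ge4$, the worst unavoidable distortion is $\epsilon^{-1+o(1)}$ as $\epsilon\to0$.

Two quantitative questions remain open. We do not know whether the logarithm in Theorem 6 can be removed. For exactly three objectives, our results only place the exponent of $1/\epsilon$ between $1/17$ and $1$.

## References

1. W. Wu, X. Yang. Obtaining properly Pareto optimal solutions of multiobjective optimization problems via the branch and bound method. arXiv:2402.18015 (2024).
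2. W. Wu, X. Yang. A branch and bound algorithm for multiobjective optimization problems using general ordering cones. arXiv:2405.10500 (2024).
3. K. Miettinen. *Nonlinear Multiobjective Optimization*. Kluwer (1999).
4. L. He, H. Ishibuchi, A. Trivedi, H. Wang, Y. Nan, D. Srinivasan. A survey of normalization methods in multiobjective evolutionary algorithms. *IEEE Trans. Evol. Comput.* 25 (2021).
5. R. Tanabe. Investigating normalization in preference-based evolutionary multi-objective optimization using a reference point. arXiv:2307.06562 (2023).
6. R. Mogami, R. Tanabe. Effects of objective normalization on regions of interest in preference-based evolutionary multi-objective optimization. arXiv:2606.16382 (2026).
7. L. S. Shapley. Utility comparison and the theory of games. In: *La Décision*. CNRS, Paris (1969).
8. A. Bogomolnaia, H. Moulin, F. Sandomirskiy, E. Yanovskaya. Competitive division of a mixed manna. *Econometrica* 85 (2017). arXiv:1702.00616.
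9. J. M. Danskin. *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer (1967).
10. K. Deimling. *Nonlinear Functional Analysis*, Chapter 1. Springer (1985).
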